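\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\MEC}{\mathrm{MEC}}
\newcommand{\E}{\mathbb{E}}

\title{The Maximum Number of Markov Equivalence Classes with the Same Skeleton: Chordal Skeletons Are Nearly Extremal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent algorithms count the Markov equivalence classes (MECs) of causal DAGs with a given skeleton, and they run faster when the skeleton is a tree or a chordal graph. We ask how large the count can be for a chordal skeleton, and how this compares with an arbitrary skeleton. The maximum is known for trees. For arbitrary graphs it has been computed up to ten nodes, where it is close to $(n-1)!$ and is attained by complete multipartite graphs.

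We show that, with $L=\log_2 n$, the maximum over chordal graphs and the maximum over all graphs on $n$ nodes are both
\[
n!\,\Bigl(\frac{L}{e}\sqrt{\frac{2}{n}}\Bigr)^{L}\,2^{O(\log^2 L)}.
\]
Every graph within a factor $n^{o(1)}$ of the maximum consists of a nearly complete graph and $(2+o(1))L$ further nodes of degree $(1/2+o(1))n$. In contrast, interval graphs and complete multipartite graphs have at most $n!\,2^{-n^{\Omega(1)}}$ MECs.
\end{abstract}

\section{Introduction}
A Bayesian network uses a directed acyclic graph (DAG) to record conditional independences among random variables. Different DAGs may record exactly the same independences, and these DAGs form a Markov equivalence class (MEC). By a theorem of \citet{VP}, the class of a DAG is determined by its skeleton and its v-structures. \citet{AMP} describe each class by a single partially directed graph, and \citet{Chi} shows how to move through a class by reversing one edge at a time.

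The skeleton tells us which pairs of variables can be made independent by conditioning. The number of MECs with a given skeleton is therefore the number of models that remain to be told apart by observation once these pairs are known. On $n$ nodes this number is at most $n!$, because every DAG comes from an ordering of the nodes. Two effects keep it smaller. In a sparse skeleton, many orderings give the same DAG. In a very dense skeleton, many DAGs give the same class. The complete graph, for instance, has $n!$ DAGs and one MEC.

Chordal skeletons are singled out by the counting algorithm of \citet{Sha23}. They are a very small and rigid family of graphs, and one may expect them to carry far fewer classes than other skeletons. This leads to our question: how many MECs can a chordal skeleton have, and how many more can an arbitrary skeleton have?

\paragraph{Related Work}
The closest earlier work is that of \citet{GP}. They computed the maximum number of MECs with a common skeleton for $n\le 10$, and obtained
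\[
1,\ 1,\ 2,\ 6,\ 22,\ 104,\ 594,\ 3978,\ 30768,\ 257694.
\]
They report that the maximum is attained by complete multipartite graphs and appears to be at most $(n-1)!$, and they leave both the value and the extremal graphs unpredicted. \citet{RSU17} introduce generating functions for the MECs of a fixed skeleton. \citet{RSU18} solve the extremal problem for trees, where the star is optimal with $2^{n-1}-n+1$ classes. \citet{SS} compare the total numbers of MECs and DAGs on $n$ nodes.

On the algorithmic side, \citet{Sha24} counts the MECs of a skeleton in time that is fixed parameter tractable in the degree and the treewidth. \citet{Sha23} improves the running time for chordal graphs and makes it polynomial for trees. We know of no earlier work on the maximum over chordal graphs, and of no earlier asymptotic formula for the unrestricted maximum.

\paragraph{Our Contribution and Organization of the Paper}
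Let $L=\log_2 n$, and put
\begin{equation}\label{eq:Lambda}
\Lambda(n)=n!\,(L/e)^{L}\,2^{-L(L-1)/2}.
\end{equation}
We prove that both maxima equal $\Lambda(n)$ up to a factor $2^{O((\log\log n)^2)}$, which is smaller than every positive power of $n$ (Theorem~\ref{thm:max}). The lower bound is attained by split graphs, and every nearly extremal skeleton is close to a split graph of a specific shape (Theorem~\ref{thm:shape}). A hereditary class of chordal graphs that omits even one split graph loses a factor $2^{n^{\Omega(1)}}$ (Theorem~\ref{thm:dichotomy}). For large $n$, it follows that the bound $(n-1)!$ of \citet{GP} holds with a superpolynomial margin, and that complete multipartite graphs are not extremal (Corollary~\ref{cor:GP}). We do not determine the exact maximizers.

The following picture motivates \eqref{eq:Lambda}. Take a large clique and a few extra nodes, each joined to a random half of it, and build an ordering from left to right. After $j$ extra nodes have appeared, two successive clique nodes can be exchanged within the MEC with probability about $2^{-j}$. Each such exchange halves the count, so the next extra node should appear within about $2^{j+1}$ positions. The product of the fractions $2^{j+1}/n$ over $j<L$ is about $2^{-L(L-1)/2}$. The factor $(L/e)^L$ comes from the order in which the extra nodes appear. The extra nodes act much like the logarithmically many experiments that orient a clique in \citet{EGS}. Our main work is to show that no graph does substantially better.

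Section~\ref{sec:prelim} collects definitions and known results. Section~\ref{sec:bounds} states the problem and proves the bounds, and Section~\ref{sec:theorems} derives the theorems. The deferred proofs are given in full in the Supplementary Material.

\section{Preliminary}\label{sec:prelim}
\paragraph{Graph Terminologies}
Throughout, $G=(V,E)$ is a simple undirected graph with $n$ nodes. A \emph{non-neighbor} of $v$ is a node other than $v$ that is not adjacent to $v$. If $v$ has $k$ non-neighbors, we put $p_v=k/n$. For $W\subseteq V$, let $m(W)$ be the number of non-adjacent pairs of distinct nodes in $W$. Thus $\sum_v p_v=2m(V)/n$.

A graph is \emph{chordal} if it has no induced cycle of length at least four. It is \emph{split} if its nodes can be partitioned into a clique and an independent set, and \emph{co-bipartite} if they can be partitioned into two cliques. Split graphs are chordal. A class of graphs is \emph{hereditary} if it is closed under taking induced subgraphs.

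\paragraph{Markov Equivalence Class (MEC)}
The \emph{skeleton} of a DAG is obtained by forgetting directions. A \emph{v-structure} is an induced subgraph $a\to b\leftarrow c$. Two DAGs lie in the same MEC exactly when their skeletons and v-structures agree \citep{VP}. We write $\MEC(G)$ for the set of MECs with skeleton $G$. For an ordering $\pi=(\pi_1,\dots,\pi_n)$ of $V$, the DAG $D_\pi$ directs each edge of $G$ from its earlier end to its later end. An edge $u\to v$ of a DAG is \emph{covered} if the parents of $v$ are exactly $u$ and the parents of $u$.

\begin{theorem}[\citealp{Chi}]\label{thm:chi}
Reversing a covered edge of a DAG gives a DAG in the same MEC. Any two DAGs in the same MEC are joined by a sequence of such reversals.
\end{theorem}

We also use three classical results.

\begin{theorem}[\citealp{Bre}]\label{thm:bre}
Let $\rho(k)=(k!)^{1/k}$. An $N\times N$ zero-one matrix with positive row sums $k_1,\dots,k_N$ has permanent at most $\prod_i\rho(k_i)$.
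\end{theorem}

\begin{theorem}[\citealp{Har}]\label{thm:har}
If $f_1,\dots,f_k$ are nonnegative nonincreasing functions of finitely many independent zero-one random variables, then $\E\prod_i f_i\ge\prod_i\E f_i$.
\end{theorem}

\begin{theorem}[\citealp{Sau,She}]\label{thm:sau}
Say that a family $\mathcal A$ of subsets of $Y$ \emph{shatters} $W\subseteq Y$ if every subset of $W$ equals $A\cap W$ for some $A\in\mathcal A$. If $\mathcal A$ shatters no set of size $d$, then $|\mathcal A|\le(|Y|+1)^d$.
\end{theorem}

Logarithms are to base two, and $h$ is the binary entropy function. We write
\[
L=\log n,\qquad \ell=\lceil L\rceil,\qquad \varphi(r)=r(r-1)/2,\qquad y_+=\max(y,0).
\]
By Stirling's formula, $\ell!=(L/e)^L L^{O(1)}$. In asymptotic statements and their proofs, $n$ is assumed to be sufficiently large. Neither this threshold nor any implied constant depends on $G$.

\section{Maximizing the number of MECs with a chordal or an arbitrary skeleton}\label{sec:bounds}
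\begin{problem}\label{prob}
Let $\mu(n)$ be the maximum of $|\MEC(G)|$ over all graphs on $n$ nodes, and let $\mu_{\mathrm{ch}}(n)$ be the maximum over chordal graphs. Find the growth of these functions, and describe the graphs that come close to them.
\end{problem}

\subsection{A chordal graph with many MECs}\label{sub:lower}
\begin{lemma}\label{lem:lower}
Some split graph on $n$ nodes has at least $\Lambda(n)\,2^{-O(\log^2L)}$ MECs.
\end{lemma}

\begin{proof}
Let $t=2\ell$ and $a=\lceil2\log L\rceil$. Take an independent set $I$ of size $t$, a subset $I_0\subseteq I$ of size $a$, and a clique $Q$ on the other $n-t$ nodes. Each node of $Q$ independently chooses its neighborhood in $I$, uniformly among the subsets that contain at least two nodes of $I_0$. This defines a random split graph $G$.

A \emph{plan} is an ordering of the nodes of the form
\[
I_0,\ Q_a,\ x_{a+1},\ Q_{a+1},\ \dots,\ x_t,\ Q_t .
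\]
Here $I_0$ is listed in one fixed order, the $x_j$ are the nodes of $I\setminus I_0$, and each \emph{block} $Q_j$ is a sequence of $b_j\ge1$ nodes of $Q$. There are $(n-t)!\,(t-a)!$ plans for each choice of block lengths. A plan is \emph{valid} if, for every $j>a$, the first node of $Q_j$ is adjacent to $x_j$.

Given a plan $\pi$ and $v\in Q$, let $A(v)$ be the set of parents of $v$ in $D_\pi$ that lie in $I$. A \emph{run} is a maximal interval of a block on which $A$ is constant. Let $s(\pi)$ be the product of the factorials of the lengths of all runs. The next two observations are proved in Section~\ref{sup:lower}.

\begin{observation}\label{obs:class}
Different valid plans give different DAGs. If $\pi$ is valid, then the MEC of $D_\pi$ contains at most $s(\pi)$ DAGs.
\end{observation}

\begin{observation}\label{obs:expect}
Let $\lambda_j=(1+1/L)2^{-j-1}$. For every plan $\pi$,
\[
\E\bigl[\mathbf 1_{\{\pi\text{ is valid}\}}/s(\pi)\bigr]\ge2^{-t}\prod_{j=a}^t(1-\lambda_j)^{b_j-1}.
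\]
\end{observation}

The number of MECs is the sum, over all DAGs with skeleton $G$, of the reciprocal of the class size. Hence
\begin{equation}\label{eq:plans}
\E|\MEC(G)|\ge(n-t)!\,(t-a)!\,2^{-t}
\sum_{\substack{b_a,\dots,b_t\ge1\\ b_a+\dots+b_t=n-t}}\ \prod_{j=a}^t(1-\lambda_j)^{b_j-1}.
\end{equation}

For $a\le j<\ell$, put $\alpha_j=\max(\lambda_j,L^2/n)$. Independent geometric variables on $\{1,2,\dots\}$ with parameters $\alpha_j$ have total mean at most $n/L$. By Markov's inequality,
\[
\sum_{b_a+\dots+b_{\ell-1}\le2n/L}\ \prod_{j=a}^{\ell-1}(1-\alpha_j)^{b_j-1}
\ge\frac12\prod_{j=a}^{\ell-1}\frac1{\alpha_j}
\ge2^{\ell(\ell+1)/2-O(\log^2L)}.
\]
For the last inequality, compare the product with $\prod_{j=0}^{\ell-1}2^{j+1}$. The indices $j<a$ account for $2^{O(a^2)}$, and the factors $1+1/L$ account for a constant. Only $O(\log L)$ indices have $\alpha_j\ne\lambda_j$, and each of them loses a factor $O(L^2)$.

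Fix lengths $b_a,\dots,b_{\ell-1}$ with sum at most $2n/L$. The other $\ell+1$ lengths have a prescribed sum $n'\ge n-t-2n/L$. They can be chosen in $\binom{n'-1}{\ell}=\Omega(n^\ell/\ell!)$ ways. Since $\lambda_j\le1/n$ for $j\ge\ell$, their factors in \eqref{eq:plans} have product at least $(1-1/n)^n\ge1/4$.

Finally, $(n-t)!\ge n!/n^{2\ell}$, $(t-a)!\ge t!/t^a$, and $t!\,2^{-t}/\ell!\ge\ell!/(2\ell+1)$. Altogether,
\[
\E|\MEC(G)|\ge n!\,\ell!\,2^{\ell(\ell+1)/2-\ell L-O(\log^2L)}.
\]
Writing $\ell=L+y$ with $0\le y<1$, we have $\ell(\ell+1)/2-\ell L=-\varphi(L)+y(y+1)/2$. Some outcome of $G$ has at least the expected number of MECs, and the lemma follows.
\end{proof}

\subsection{Bounding the number of MECs of an arbitrary graph}\label{sub:upper}
We represent each MEC by an ordering that obeys a local rule. Fix a linear order $<$ on $V$.

\begin{definition}[\textbf{Reduced ordering}]
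An ordering $\pi$ of $V$ is \emph{reduced} if, whenever $\pi_{i+1}<\pi_i$, these two nodes are adjacent and have different neighborhoods in $\{\pi_1,\dots,\pi_{i-1}\}$.
\end{definition}

\begin{lemma}\label{lem:reduced}
$|\MEC(G)|$ is at most the number of reduced orderings.
\end{lemma}
\begin{proof}
For each MEC, take the lexicographically least $\pi$ such that $D_\pi$ lies in it. Suppose that $\pi$ violates the definition at $i$. Exchanging $\pi_i$ and $\pi_{i+1}$ either leaves $D_\pi$ unchanged or reverses a covered edge. By Theorem~\ref{thm:chi}, this contradicts the choice of $\pi$.
\end{proof}

We first use only the adjacency requirement. The passage from orderings to a permanent below is the fundamental transformation of \citet{FS}.

\begin{lemma}\label{lem:perm}
Let $R\subseteq V$ have $N\ge1$ nodes. For $u\in R$, let $e_u$ be the number of non-neighbors of $u$ in $R$ that are smaller than $u$. Among all orderings of $R$, the fraction in which no node is immediately followed by a smaller non-neighbor is at most
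\[
\prod_{u\in R}\frac{\rho(N-e_u)}{\rho(N)}.
\]
Moreover, $\rho$ is increasing, and $\rho(N-e_u)/\rho(N)\le2^{-e_u/N}$.
\end{lemma}
\begin{proof}
Cut an ordering just before each node that exceeds all earlier nodes, and read each piece as a cycle. This is a bijection from orderings of $R$ to permutations of $R$. For $v<u$, the node $u$ is immediately followed by $v$ exactly when the permutation sends $u$ to $v$. The orderings in question are thus counted by the permanent of the zero-one matrix with zeros at the positions $(u,v)$ where $v$ is a smaller non-neighbor of $u$. Theorem~\ref{thm:bre} and $\rho(N)^N=N!$ give the first claim.

The inequality of arithmetic and geometric means gives $\rho(k)\le(k+1)/2$. Therefore
\[
\log\rho(k+1)-\log\rho(k)=\frac{\log(k+1)-\log\rho(k)}{k+1}\ge\frac1{k+1},
\]
which gives the other two claims.
\end{proof}

Taking $R=V$ yields the following.

\begin{corollary}\label{cor:dense}
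$|\MEC(G)|\le n!\,2^{-m(V)/n}$.
\end{corollary}

So only graphs with few missing edges can compete with Lemma~\ref{lem:lower}. The next lemma treats these graphs. Its last two factors will also reveal the shape of the best ones.

\begin{lemma}\label{lem:upper}
Fix $0<\eta\le1/4$, and suppose that $m(V)\le nL^2$. Let $B=\{v:|p_v-1/2|\le\eta\}$. Let $Z$ be a sum of independent zero-one variables with means $p_v$, $v\in B$. Then
\[
|\MEC(G)|\le\Lambda(n)\,2^{O_\eta(\log^2L)}\;2^{-m(V\setminus B)/n}\,\bigl(\Pr(|Z-L|\le\eta L)+1/n\bigr).
\]
\end{lemma}

\begin{proof}
Choose $<$ so that the nodes of $B$ are larger than all other nodes. We bound the number of reduced orderings with a given beginning by a potential, using backward induction on the length of the beginning.

\emph{Weights.} Let $\delta=1-h(1/2-\eta)$, so that $0<\delta<1/5$. Define
\[
w_v=h(p_v)\quad(v\in B),\qquad w_v=\max\{h(p_v),\,p_v/2,\,L^4/n\}\quad(v\notin B).
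\]
Then $1-\delta\le w_v\le1$ on $B$, and $L^4/n\le w_v\le1-\delta$ outside $B$. We have $\sum_vp_v\le2L^2$, and the concavity of $h$ gives $\sum_vh(p_v)\le nh(2L^2/n)=O(L^3)$. Consequently,
\begin{equation}\label{eq:sizes}
|B|\le8L^2,\qquad \sum_vw_v\le2L^4.
\end{equation}

Let $\sigma$ be a sequence of distinct nodes, and let $S$ be its set of nodes. We attach to $\sigma$ the quantities
\[
R=V\setminus S,\quad N=|R|,\quad U=R\cap B,\quad R_0=R\setminus B,\quad X=\sum_{v\in S}w_v,\quad r=L-X.
\]
Informally, adjacency to $S$ reveals at most $X$ bits about a random node, and $r$ more bits are needed to identify it. If $r\ge0$, then
\begin{equation}\label{eq:short}
|S|\le nL^{-3},\qquad |R_0|\ge n(1-2L^{-3}).
\end{equation}

Define $F(\sigma)\subseteq R_0$ as follows.
\begin{itemize}
\item If $\sigma$ is empty, then $F(\sigma)$ is empty.
\item If $\sigma$ ends with $u\in B$, then $F(\sigma)$ consists of the non-neighbors of $u$ in $R_0$.
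\item If $\sigma$ ends with $u\notin B$, then $F(\sigma)$ consists of the nodes $v\in R_0$ with $v<u$ that have the same neighborhood as $u$ in $S\setminus\{u\}$.
\end{itemize}
No reduced ordering begins with $\sigma$ followed by a node of $F(\sigma)$. Let $T(\sigma)$ be the number of reduced orderings that begin with $\sigma$, divided by $N!$. Writing $\sigma v$ for $\sigma$ followed by $v$, we have, for $N\ge1$,
\begin{equation}\label{eq:rec}
N\,T(\sigma)=\sum_{v\in R\setminus F(\sigma)}T(\sigma v).
\end{equation}

\emph{The potential.} For $U\subseteq B$, let $Z_U$ be a sum of independent zero-one variables with means $p_v$, $v\in U$. For real $r$, put
\[
\Psi(U,r)=\E\bigl[Z_U!\;L^{-3(Z_U-r)_+}\bigr].
\]
For a sequence $\sigma$ with $r>0$, define
\[
\Phi(\sigma)=2^{-\varphi(r)}\Bigl(\frac r{X+1}\Bigr)^{32}\,\Psi(U,r)\;2^{-m(R_0)/n}.
\]
The restriction that the last node of $\sigma$ places on the next node is recorded by
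\[
\kappa(\sigma)=\frac{|F(\sigma)|}n-\frac{|F(\sigma)|^2}{2n^2},\qquad
\beta(\sigma)=
\begin{cases}
1-p_u+\dfrac1{X+1}&\text{if $\sigma$ ends with $u\in B$,}\\[2mm]
1-\kappa(\sigma)&\text{otherwise.}
\end{cases}
\]
Note that $0\le\kappa\le1/2$ and $\beta\ge1/4$. Finally, let
\[
r_0=\frac7\delta\log L\ge35\log L,\qquad \tau(\sigma)=2^{r-1}\Bigl(1-\frac{0.7}{X+1}\Bigr).
\]
The following four observations are proved in Section~\ref{sup:upper}. The last two say that the loss caused by exchangeable nodes pays for the growth of the potential.

\begin{observation}\label{obs:psi}
Let $U\subseteq B$ and $r,y\ge0$.
\begin{enumerate}
\item[(a)] $\Psi(U,r)\ge\prod_{v\in U}(1-p_v)$.
\item[(b)] $\Psi(U,r)\le\Psi(U,r+y)\le L^{3y}\,\Psi(U,r)$.
\item[(c)] $\sum_{v\in U}p_v\,\Psi(U\setminus\{v\},r-1)\le\Psi(U,r)$.
\item[(d)] $\Psi(B,L)\le\ell!\,\bigl(\Pr(|Z-L|\le\eta L)+1/n\bigr)$.
\end{enumerate}
\end{observation}

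\begin{observation}\label{obs:tail}
If $r\ge0$, then $T(\sigma)\le2\cdot2^{-m(R_0)/n}\prod_{v\in U}(1-p_v)$.
\end{observation}

\begin{observation}\label{obs:loss}
If $r>r_0$, then $\sum_{v\in R_0}\kappa(\sigma v)\ge\tau(\sigma)$.
\end{observation}

\begin{observation}\label{obs:gain}
Suppose that $r>r_0$, and put $g_v=2^{w_v(r+2)}$. Then $\Phi(\sigma v)\le g_v\Phi(\sigma)$ for $v\in R_0$, and
\[
\sum_{v\in R_0}(g_v-1)+\sum_{v\in U}\beta(\sigma v)\frac{\Phi(\sigma v)}{\Phi(\sigma)}\le\tau(\sigma).
\]
\end{observation}

\emph{The induction.} Let $C=8\cdot2^{r_0^2/2}(L+1)^{32}=2^{O_\eta(\log^2L)}$. We claim that
\begin{equation}\label{eq:claim}
T(\sigma)\le C\,\beta(\sigma)\,\Phi(\sigma)\qquad\text{whenever }r>r_0-1.
\end{equation}
If $r_0-1<r\le r_0$, this follows from Observations~\ref{obs:tail} and~\ref{obs:psi}(a), together with $\beta\ge1/4$ and $\varphi(r)\le r_0^2/2$.

Now let $r>r_0$, and write $F=F(\sigma)$. All weights are at most one, so the induction hypothesis applies to every $\sigma v$. For $v\in R_0$, we have $\beta(\sigma v)g_v\le1-\kappa(\sigma v)+(g_v-1)$. Thus \eqref{eq:rec} and Observation~\ref{obs:gain} give
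\begin{equation}\label{eq:step}
\frac{N\,T(\sigma)}{C\,\Phi(\sigma)}\le N-|F|-\sum_{v\in R_0\setminus F}\kappa(\sigma v)+\tau(\sigma).
\end{equation}
We must show that the right side is at most $N\beta(\sigma)$.

Suppose first that $\sigma$ does not end with a node of $B$. By Observation~\ref{obs:loss}, the right side is at most $N-|F|+\sum_{v\in F}\kappa(\sigma v)$. For $v\in F$, every node of $F(\sigma v)$ belongs to $F$ and is smaller than $v$. Hence
\[
\sum_{v\in F}\kappa(\sigma v)\le\sum_{i=0}^{|F|-1}\frac in\le\frac{|F|^2}{2n}.
\]
The right side of \eqref{eq:step} is therefore at most $N-n\kappa(\sigma)\le N\beta(\sigma)$.

Suppose next that $\sigma$ ends with $u\in B$. By \eqref{eq:short}, $|F|\ge n(p_u-2L^{-3})$. We discard the sum in \eqref{eq:step} and use $\tau(\sigma)\le n2^{-X-1}$. After division by $N$, the right side is at most
\[
1-p_u+2L^{-3}+\frac{2^{-X-1}}{1-L^{-3}}\le1-p_u+\frac1{X+1},
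\]
because $2^{-X-1}\le0.6/(X+1)$ and $X\le L$. This proves \eqref{eq:claim}.

Apply \eqref{eq:claim} to the empty sequence. By Lemma~\ref{lem:reduced},
\[
|\MEC(G)|\le n!\,C\,2^{-\varphi(L)}L^{32}\,\Psi(B,L)\,2^{-m(V\setminus B)/n}.
\]
Observation~\ref{obs:psi}(d) now gives the lemma.
\end{proof}

\subsection{Bounding the number of MECs under forbidden induced subgraphs}\label{sub:forbidden}
The construction in Section~\ref{sub:lower} needs a small set on which the nodes of a clique have exponentially many neighborhoods. Without such a set, the count drops much further. The first step of the next proof is a standard combination of Ramsey's theorem and Theorem~\ref{thm:sau}. \citet{BLLPT} use this combination to obtain a dichotomy for identifying codes.

\begin{lemma}\label{lem:forbidden}
Let $H_1$ be a split graph and $H_2$ a co-bipartite graph. There is $\gamma>0$ such that, for large $n$, every graph $G$ on $n$ nodes with no induced $H_1$ and no induced $H_2$ satisfies $|\MEC(G)|\le n!\,2^{-n^\gamma}$.
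\end{lemma}

The proof is in Section~\ref{sup:forbidden}.

\section{The Maximum and the Extremal Skeletons}\label{sec:theorems}
We can now answer Problem~\ref{prob}.

\begin{theorem}\label{thm:max}
There is a constant $c$ such that, for all large $n$,
\[
\Lambda(n)\,2^{-c(\log\log n)^2}\le\mu_{\mathrm{ch}}(n)\le\mu(n)\le\Lambda(n)\,2^{c(\log\log n)^2}.
\]
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:lower}. If $m(V)>nL^2$, then Corollary~\ref{cor:dense} gives $|\MEC(G)|\le n!\,2^{-L^2}\le\Lambda(n)2^{-L^2/2}$. Otherwise, apply Lemma~\ref{lem:upper} with $\eta=1/4$.
\end{proof}

\begin{theorem}\label{thm:shape}
Let $G_n$ be graphs on $n$ nodes with $|\MEC(G_n)|\ge\mu(n)\,n^{-o(1)}$. Then $G_n$ has a set $B$ of $(2+o(1))\log n$ nodes, each of degree $(1/2+o(1))n$, such that only $o(n\log n)$ pairs of nodes outside $B$ are non-adjacent. In particular, $G_n$ has $(1+o(1))n\log n$ non-adjacent pairs, and changing the adjacency of $o(n\log n)$ pairs turns it into a split graph.
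\end{theorem}
\begin{proof}
By Theorem~\ref{thm:max} and its proof, $|\MEC(G_n)|\ge\Lambda(n)n^{-o(1)}$ and $m(V)\le nL^2$. Fix $\eta\in(0,1/4]$, and define $B$ and $Z$ as in Lemma~\ref{lem:upper}. Since $2^{O_\eta(\log^2L)}=n^{o(1)}$, that lemma gives
\[
m(V\setminus B)=o(nL),\qquad \Pr(|Z-L|\le\eta L)\ge n^{-o(1)}.
\]
If $|\E Z-L|\ge2\eta L$, the Chernoff bounds make this probability at most $e^{-\Omega_\eta(L)}=n^{-\Omega_\eta(1)}$. Hence $|\sum_{v\in B}p_v-L|<2\eta L$ for large $n$, and so $|B|=(2+O(\eta))L$. As $\eta$ is arbitrary, we may let it tend to zero sufficiently slowly, which gives the first statement.

The nodes of $B$ then lie in $(1+o(1))nL$ non-adjacent pairs. To obtain a split graph, add the missing edges outside $B$ and delete the $O(L^2)$ edges inside $B$.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let $\mathcal C$ be a hereditary class of chordal graphs. If $\mathcal C$ contains all split graphs, then the maximum of $|\MEC(G)|$ over its graphs on $n$ nodes is $\Lambda(n)\,2^{O((\log\log n)^2)}$. Otherwise, there is $\gamma>0$ such that, for large $n$, each of these graphs has at most $n!\,2^{-n^\gamma}$ MECs.
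\end{theorem}
\begin{proof}
The first case follows from Lemma~\ref{lem:lower} and Theorem~\ref{thm:max}. In the second case, apply Lemma~\ref{lem:forbidden} with $H_1$ a split graph outside $\mathcal C$ and $H_2$ the cycle of length four.
\end{proof}

Interval graphs and strongly chordal graphs fall in the second case, since neither class contains the $3$-sun, which is split. We close with the two observations of \citet{GP}.

\begin{corollary}\label{cor:GP}
For each fixed $k$ and all large $n$, we have $\mu(n)<(n-k)!$. Complete multipartite graphs have at most $n!\,2^{-n^{\Omega(1)}}$ MECs, so they attain $\mu(n)$ for only finitely many $n$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:max} gives $\mu(n)=n!\,n^{-(1/2+o(1))\log n}$. A complete multipartite graph has no induced subgraph consisting of one edge and one isolated node. This three-node graph is both split and co-bipartite, so Lemma~\ref{lem:forbidden} applies.
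\end{proof}

\section{Supplementary Material}
\subsection{Omitted proofs of Section~\ref{sub:lower}}\label{sup:lower}

\begin{proof}[Proof of Observation~\ref{obs:class}]
The DAG $D_\pi$ determines the order of the clique $Q$. In a valid plan, each node of $I\setminus I_0$ stands immediately before its first child in that order. Hence $D_\pi$ determines $\pi$.

Successive runs have different values of $A$. Within a block, this holds because runs are maximal. Between $Q_{j-1}$ and $Q_j$, it holds because $x_j$ is a parent of the first node of $Q_j$ and of no node of $Q_{j-1}$.

Let $\mathcal D$ be the set of DAGs that agree with $D_\pi$ on all edges between $I$ and $Q$, and whose order on $Q$ is obtained by permuting nodes within runs. Then $|\mathcal D|\le s(\pi)$. By Theorem~\ref{thm:chi}, it suffices to show that $\mathcal D$ is closed under reversing covered edges.

Take a DAG in $\mathcal D$. An edge between $x\in I$ and $v\in Q$ is not covered, because $v$ has a parent in $I_0\setminus\{x\}$, and this parent is not adjacent to $x$. If an edge $u\to v$ inside $Q$ is covered, then $u$ and $v$ are consecutive in the order of $Q$, and $A(u)=A(v)$. So they lie in the same run, and the reversal exchanges them within that run.
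\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:expect}]
Different blocks depend on the choices of disjoint sets of nodes, so the expectation factors over blocks. In $Q_j=(v_1,\dots,v_b)$, the sets $A(v_i)$ are independent and uniform on a family of $1/q$ sets, where
\[
q=\frac{2^{-j}}{1-(a+1)2^{-a}}.
\]
For $j>a$, the event $x_j\in A(v_1)$ has probability $1/2$. Given $A(v_1)$, the indicators of the events $A(v_i)=A(v_{i-1})$, $2\le i\le b$, are independent with mean $q$.

Let $k_i$ be the position of $v_i$ within its run. The block contributes $\prod_{i=2}^b1/k_i$ to $1/s(\pi)$. Each $1/k_i$ is a nonincreasing function of the indicators, and
\[
\E[1/k_i]\ge(1-q)+\frac{q(1-q)}2=1-\frac{q(1+q)}2\ge1-\lambda_j.
\]
The last step uses $2^{-j}\le2^{-a}\le L^{-2}$ and $a=O(\log L)$. Theorem~\ref{thm:har} completes the proof.
\end{proof}

\subsection{Omitted proofs of Section~\ref{sub:upper}}\label{sup:upper}

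\begin{proof}[Proof of Observation~\ref{obs:psi}]
Part (a) keeps only the outcome $Z_U=0$. Part (b) follows from $(k-r)_+-y\le(k-r-y)_+\le(k-r)_+$. For (c), start from the identity
\[
\sum_{v\in U}p_v\Pr(Z_{U\setminus\{v\}}=k-1)=k\Pr(Z_U=k).
\]
Multiply it by $(k-1)!\,L^{-3(k-r)_+}$ and sum over $k\ge1$.

For (d), consider $k!\,L^{-3(k-L)_+}$ with $0\le k\le|B|\le8L^2$. It is at most $\ell!/(\ell-k)!$ when $k\le\ell$, and at most $\ell!\,(8/L)^{k-\ell}$ when $k>\ell$. Both bounds are at most $\ell!$. When $|k-L|>\eta L$, the relevant bound is at most $\ell!\,2^{-\Omega_\eta(L\log L)}\le\ell!/n$.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:tail}]
The quantity $T(\sigma)$ is at most the fraction bounded in Lemma~\ref{lem:perm}. The nodes of $B$ are the largest, so $\sum_{u\in R_0}e_u=m(R_0)$. The nodes of $R_0$ therefore contribute at most $2^{-m(R_0)/n}$ to the product.

For $u\in U$, we have $e_u\ge np_u-|S|-|B|$. Hence $N-e_u\le k$, where $k=n(1-p_u)+|B|\ge n/4$. The standard factorial estimates give $j/e\le\rho(j)\le(j/e)(ej)^{1/j}$ for all $j\ge1$. With \eqref{eq:sizes} and \eqref{eq:short}, they yield
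\[
\frac{\rho(N-e_u)}{\rho(N)}\le\frac kN(ek)^{1/k}\le(1-p_u)\bigl(1+O(L^{-3})\bigr).
\]
Since $|U|\le8L^2$, the error factors have product at most two.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:loss}]
Partition $R_0$ according to neighborhoods in $S$. Let the parts have sizes $s_1,s_2,\dots$, and put $n_0=|R_0|$ and $q=\sum_i(s_i/n)^2$. We first bound $q$ from below.

Choose $\xi$ uniformly from $V$. Let $Y$ be the vector that records, for each $v\in S$, whether $\xi$ is a non-neighbor of $v$. Entropy is subadditive and is not increased by conditioning, so
\[
X\ge\sum_{v\in S}h(p_v)\ge H(Y)\ge\frac{n_0}n\,H(Y\mid\xi\in R_0).
\]
Given $\xi\in R_0$, the values of $Y$ have probabilities $s_i/n_0$. Jensen's inequality gives $\sum_i(s_i/n_0)^2\ge2^{-H(Y\mid\xi\in R_0)}$. By \eqref{eq:short} and $X\le L$,
\[
q\ge(n_0/n)^2\,2^{-Xn/n_0}\ge2^{-X}\bigl(1-O(L^{-2})\bigr).
\]

As $v$ runs through a part of size $s$, the size of $F(\sigma v)$ runs through $0,1,\dots,s-1$. Hence
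\[
\sum_{v\in R_0}\kappa(\sigma v)\ge\sum_i\Bigl(\frac{s_i(s_i-1)}{2n}-\frac{s_i^3}{6n^2}\Bigr)
\ge n\Bigl(\frac q2-\frac{q^{3/2}}6\Bigr)-\frac12 .
\]
The last expression is increasing in $q\in[0,1]$. Since $n2^{-X}=2^r\ge L^{35}$, it is at least
\[
2^{r-1}\Bigl(1-\frac{2^{-X/2}}3-O(L^{-2})\Bigr).
\]
This is at least $\tau(\sigma)$, because $2^{-X/2}\le1.8/(X+1)$ and $X\le L$.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:gain}]
For $0\le w\le1$, direct expansion gives
\begin{equation}\label{eq:phi}
\varphi(r)-\varphi(r-w)=wr-\frac{w(w+1)}2=r-1-(1-w)\Bigl(r-1-\frac w2\Bigr).
\end{equation}

Let $v\in R_0$, and pass from $\sigma$ to $\sigma v$. By \eqref{eq:phi}, the first factor of $\Phi$ is multiplied by at most $2^{w_vr}$. The second factor decreases, and the third does not increase, by Observation~\ref{obs:psi}(b). The fourth is multiplied by at most $2^{p_v}\le2^{2w_v}$. Thus $\Phi(\sigma v)\le g_v\Phi(\sigma)$.

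The function $w\mapsto2^{w(r+2)}-1$ is convex and vanishes at zero, and $w_v\le1-\delta$. Therefore
\[
g_v-1\le\frac{w_v}{1-\delta}\,2^{(1-\delta)(r+2)}\le5w_v\,2^{(1-\delta)r}.
\]
Using \eqref{eq:sizes} and $2^{-\delta r}\le L^{-7}$, we obtain
\begin{equation}\label{eq:unbalanced}
\sum_{v\in R_0}(g_v-1)\le10L^{-3}\,2^r\le2^{r-1}\,\frac{0.2}{X+1}.
\end{equation}

Now let $v\in U$, and write $w=w_v=h(p_v)$ and $y=|1-2p_v|$. The fourth factor of $\Phi$ does not change. Observation~\ref{obs:psi}(b) gives
\[
\Psi(U\setminus\{v\},r-w)\le L^{3(1-w)}\,\Psi(U\setminus\{v\},r-1).
\]
We have $r-3/2-3\log L\ge r/2$, and Pinsker's inequality gives $(1-w)\ln2\ge y^2/2$. So \eqref{eq:phi} implies
\[
2^{\varphi(r)-\varphi(r-w)}\,L^{3(1-w)}\le2^{r-1}\,2^{-(1-w)r/2}\le2^{r-1}e^{-y^2r/4}.
\]
Since $w\ge1/2$, the second factor of $\Phi$ is multiplied by
\[
\Bigl(\frac{r-w}r\cdot\frac{X+1}{X+1+w}\Bigr)^{32}\le\exp\Bigl(-\frac{16}r-\frac{32}{3(X+1)}\Bigr).
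\]
Since $p_v\ge1/4$, we also have
\[
\beta(\sigma v)\le p_v+y+\frac1{X+1}\le p_v\exp\Bigl(4y+\frac4{X+1}\Bigr).
\]
Multiply these four estimates, and use $4y-y^2r/4\le16/r$. The result is
\[
\beta(\sigma v)\frac{\Phi(\sigma v)}{\Phi(\sigma)}\le2^{r-1}e^{-6/(X+1)}\;\frac{p_v\,\Psi(U\setminus\{v\},r-1)}{\Psi(U,r)}.
\]
By Observation~\ref{obs:psi}(c), the last fractions sum to at most one over $v\in U$. Also, $e^{-6z}\le1-0.9z$ for $0\le z\le1$. Hence the sum over $U$ is at most $2^{r-1}(1-0.9/(X+1))$. Adding \eqref{eq:unbalanced} gives $\tau(\sigma)$.
\end{proof}

\subsection{Omitted proof of Section~\ref{sub:forbidden}}\label{sup:forbidden}

\begin{proof}[Proof of Lemma~\ref{lem:forbidden}]
Let $k\ge1$ bound the numbers of nodes of $H_1$ and $H_2$. By Ramsey's theorem, there is $d$ such that any $d$ nodes of a graph contain a clique or an independent set of size $2k$. Put $\gamma=1/(40d)$.

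\emph{A clique has few neighborhoods in any other set.} Let $Q$ be a clique of $G$, and let $Y$ be disjoint from $Q$. Suppose that the neighborhoods of the nodes of $Q$ shatter $d$ nodes of $Y$. Then they shatter a set $W=\{y_1,\dots,y_{2k}\}$ that is independent or a clique.

If $W$ is independent, place the independent part of $H_1$ among $y_1,\dots,y_k$. For the $i$th node of the clique part of $H_1$, choose a node of $Q$ whose neighborhood in $W$ consists of the required neighbors and $y_{k+i}$. The chosen nodes are distinct, so we obtain an induced $H_1$. If $W$ is a clique, the same argument gives an induced $H_2$. Both are excluded. By Theorem~\ref{thm:sau}, the nodes of $Q$ have at most $(|Y|+1)^d$ different neighborhoods in $Y$.

\emph{Most nodes fall into few types.} By Corollary~\ref{cor:dense}, we may assume that $m(V)\le n^{1+\gamma}$. Then $\sum_vp_v\le2n^\gamma$. From now on, let $Y=\{v:p_v\ge n^{-2\gamma}\}$. We have $|Y|\le2n^{3\gamma}$, and so $J=(|Y|+1)^d\le n^{1/10}$. Call the neighborhood of a node in $Y$ its \emph{type}.

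Draw $s+1$ independent uniform nodes, where $s=\lceil n^{1/5}\rceil$. By a union bound, with probability $1-o(1)$ they are distinct, avoid $Y$, and form a clique. On this event they have at most $J$ types, so at most $J$ of them have a type that occurs only once. By symmetry, the probability that the event holds and the last node has a new type is at most $J/(s+1)=o(1)$. Thus, with probability $1-o(1)$, the first $s$ nodes have at most $J$ types and the last node has one of them. Fixing a suitable choice of the first $s$ nodes, we find a set $A$ of at least $0.9n$ nodes with at most $J$ types.

\emph{Few orderings are reduced.} Let $\pi$ be a uniformly random ordering, and let $b=\lfloor\sqrt n\rfloor$. Call a set $S$ \emph{light} if $\sum_{v\in S\setminus Y}p_v\le1/4$. Put $z_v=2^{p_vn^{2\gamma}}\le1+p_vn^{2\gamma}$ for $v\notin Y$, and $z_v=1$ for $v\in Y$. Maclaurin's inequality for symmetric means gives
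\[
\E\prod_{i=1}^{2b}z_{\pi_i}\le\Bigl(\frac1n\sum_vz_v\Bigr)^{2b}\le(1+2n^{3\gamma-1})^{2b}\le2.
\]
By Markov's inequality, $\{\pi_1,\dots,\pi_{2b}\}$ fails to be light with probability at most $2\cdot2^{-n^{2\gamma}/4}$.

Reveal $\pi$ two nodes at a time. Suppose that the set $S$ revealed so far is light and has fewer than $2b$ nodes. At least $0.9n-n/4-2b\ge n/2$ nodes of $A\setminus S$ are adjacent to all of $S\setminus Y$. These nodes have at most $J$ different neighborhoods in $S$. By the Cauchy--Schwarz inequality, they form at least
\[
\frac12\Bigl(\frac{n^2}{4J}-n\Bigr)\ge\frac{n^2}{10J}
\]
pairs $(u,v)$ with $v<u$ and with equal neighborhoods in $S$. If the next two nodes form such a pair, then $\pi$ is not reduced. This happens with conditional probability at least $1/(10J)$.

Subsets of light sets are light. Therefore
\[
\Pr(\pi\text{ is reduced})\le2\cdot2^{-n^{2\gamma}/4}+\Bigl(1-\frac1{10J}\Bigr)^b\le2^{-n^\gamma}
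\]
for large $n$. Lemma~\ref{lem:reduced} completes the proof.
\end{proof}

\end{document}
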